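\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionS}{Assumption S}
\newcommand{\wh}{\widehat}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Difference-in-Differences with Continuous Treatments:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Hoderlein and Sasaki (2023) show that average and quantile effects of a continuous treatment can be recovered from repeated cross-sections, and that their multistep kernel estimators are asymptotically normal. We give a short proof of this result. After conditioning on the treatments, a fourth-moment bound for a histogram reduces the asymptotic analysis to three linear equations. We need neither weak convergence of processes nor Hadamard differentiability. The proof handles both effects at once, weakens the conditions on the bandwidth and the kernel, and yields the asymptotic variances. We also state a support condition that is implicit in the identification step, and show that it cannot be dropped.

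\bigskip\noindent
\textbf{Keywords:} changes-in-changes, continuous treatment, repeated cross-sections, kernel estimation, asymptotic normality.
\end{abstract}

\section{Introduction}

The changes-in-changes method of Athey and Imbens (2006) learns a nonlinear time trend from a control group and removes it from the outcomes of a treated group. D'Haultf\oe uille, Hoderlein and Sasaki (2023, DHS hereafter) extend the method to continuous treatments. Their control group consists of the units located where the cumulative distribution functions (cdfs) of the treatment at two dates cross. Their central result has two parts: average and quantile treatment effects are identified, and the corresponding kernel estimators are asymptotically normal.\footnote{These are Theorem 1 and the theorem of Section 4 in the version of February 4, 2022, whose numbering of assumptions we keep.}

\medskip
The first part takes a few lines, and the difficulty lies in the second. The estimators compose and invert four kernel estimators of conditional cdfs, three of which are evaluated at estimated points. DHS show that these four estimators converge jointly to a Gaussian process and then apply the functional delta method. This takes seven lemmas, which themselves draw on local empirical process theory, on uniform rates for derivatives of kernel estimators, and on the Hadamard differentiability of quantile-quantile transforms. We know of no other proof.

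\medskip
This paper gives a proof that uses none of these tools. It rests on three observations. First, the estimated points depend on the treatments only. Conditional on the treatments, each kernel estimator is therefore a sum of independent indicators with fixed weights. Second, a histogram of the outcome remains uniformly consistent with cells much narrower than the estimation error, as a fourth moment shows. On the scale that matters, each estimated cdf thus has the slope of the true one, and the equations defining the quantile effect can be linearized by the mean value theorem. Third, the estimated average effect is exactly the integral of the estimated quantile effects, so one linearization serves for both. Beyond Markov's inequality, we only use the Dvoretzky--Kiefer--Wolfowitz inequality for ordinary empirical cdfs and the scalar central limit theorem.

\medskip
These ingredients have classical antecedents. Conditioning on the regressors is standard for local averages (Stone, 1977). The use of a grid and monotonicity to control the increments of an empirical cdf is due to Bahadur (1966), and Bhattacharya and Gangopadhyay (1990) give Bahadur representations for conditional quantiles. Our increment bound has the form of the stochastic differentiability conditions of Huber (1967) and Pakes and Pollard (1989). The four terms in our variance are kernel analogues of those in Athey and Imbens (2006). Among recent papers, Chhor et al.\ (2026) treat the changes-in-changes estimator with unbounded outcomes by means of weighted empirical and quantile processes; their setting has no kernel weights or estimated evaluation points. Chen (2026) studies a different model with a continuous treatment and panel data, using the functional delta method.

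\medskip
Section 2 sets out the model and derives identification. The argument there is that of DHS in condensed form, to which we add only the support condition and a counterexample. Section 3 states the asymptotic normality theorem and compares the two proofs. Section 4 concludes. The new proof is in the appendix.

\section{Model and Identification}

\subsection{Assumptions}

At date $t\in\{1,\dots,T\}$, a unit has potential outcomes $Y_t(x)$, $x\in\X\subset\mathbb R$. The data reveal the law of $(Y_t,X_t)$, where $X_t$ is the treatment and $Y_t=Y_t(X_t)$. The parameters of interest are
\begin{align*}
\Delta^{ATT}(x,x')&=E[Y_T(x')-Y_T(x)\mid X_T=x],\\
\Delta^{QTT}(p,x,x')&=F^{-1}_{Y_T(x')|X_T}(p|x)-F^{-1}_{Y_T(x)|X_T}(p|x).
\end{align*}
Write $V_t=F_{X_t}(X_t)$ for the treatment rank and $q_t=F_{X_t}^{-1}\circ F_{X_T}$. The model of DHS is as follows.

\begin{assumption}
(stationarity) $Y_t(x)=g_t(U_t(x))$, and for each $(x,v)$ the law of $U_t(x)$ given $V_t=v$ is the same at all dates.
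\end{assumption}

\begin{assumption}
(monotone trend) $U_t(x)$ is real-valued, each $g_t$ is strictly increasing, and $g_T$ is normalized to be the identity.
\end{assumption}

\begin{assumption}
(crossing) For each $t<T$, some $x_t^*$ satisfies $F_{X_t}(x_t^*)=F_{X_T}(x_t^*)\in(0,1)$.
\end{assumption}

\begin{assumption}
(regularity) $Y_t$ is integrable, $F_{X_t}$ is continuous, and $\Supp(X_t)\subset\X$ is an interval. The maps $x\mapsto E[Y_t|X_t=x]$ and $v\mapsto F_{U_t(x')|V_t}(u|v)$ have continuous versions, for all $x'\in\Supp(X_t)$ and $u\in\Supp(U_t(x'))$.
\end{assumption}

As in DHS, conditional laws refer to these versions, and conditioning on $X_t=x$ means conditioning on $V_t=F_{X_t}(x)$.

\subsection{Main Identification Result}

Fix $t<T$. The conditions $X_t=q_t(x)$ and $X_T=x$ select the same rank. Assumptions 1 and 2 therefore give
\begin{equation}\label{eq:law}
g_t^{-1}(Y_t)\mid X_t=q_t(x)\quad\sim\quad Y_T(q_t(x))\mid X_T=x.
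\end{equation}
Let $G_t=F_{Y_t|X_t}(\cdot|x_t^*)$ and $H_t=F_{Y_T|X_T}(\cdot|x_t^*)$. Since $q_t(x_t^*)=x_t^*$, the case $x=x_t^*$ of \eqref{eq:law} reads
\begin{equation}\label{eq:trend}
G_t\circ g_t=H_t.
\end{equation}
DHS deduce that $g_t(u)=G_t^{-1}(H_t(u))$. This step is valid exactly when $g_t(u)$ belongs to
\[
S_t=\{y:\ G_t(y')<G_t(y)\text{ for all }y'<y\}.
\]
Their argument thus uses the following condition, which parallels the support conditions in Athey and Imbens (2006) and Chen (2026).

\begin{assumptionS}
(support) $P(Y_t\in S_t\mid X_t=z)=1$ for all $t<T$ and $z\in\Supp(X_t)$.
\end{assumptionS}

If $g_t(u)\in S_t$, then \eqref{eq:trend} also gives $H_t(u')<H_t(u)$ for all $u'<u$, so that $u=H_t^{-1}(G_t(g_t(u)))$. Under Assumption S, we may therefore replace $g_t^{-1}$ in \eqref{eq:law} by the known function $H_t^{-1}\circ G_t$. This proves the following theorem.

\begin{theorem}\label{thm:id}
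Let Assumptions 1--4 and S hold, and let $t<T$. Then $g_t=G_t^{-1}\circ H_t$ on $g_t^{-1}(S_t)$. For every $x\in\Supp(X_T)$, the law of $Y_T(q_t(x))$ given $X_T=x$ is that of $H_t^{-1}(G_t(Y_t))$ given $X_t=q_t(x)$. In particular, $\Delta^{ATT}(x,q_t(x))$ and $\Delta^{QTT}(p,x,q_t(x))$, $p\in(0,1)$, are identified.
\end{theorem}

Assumption S holds automatically if $G_t$ is strictly increasing on $\mathbb R$. It also follows from the conditions that DHS impose for estimation, so it adds nothing to the hypotheses of Section 3.

\subsection{An Example}

DHS do not list Assumption S in their Theorem 1, but the conclusion can fail without it. Take $T=2$, and let $A_t$ and $\varepsilon_t$ be independent and uniform on $[-1,1]$ and $[0,1]$. Set $X_1=2A_1$ and $X_2=A_2$, so that $x_1^*=0$ and $q_1(x)=2x$. With $W_t=A_t^2+\varepsilon_t$ and $\beta\ge0$, define
\[
U_t(x)=W_t+\beta\,|x/A_t-1|\,(W_t-1)^+,\qquad g_1^{-1}(y)=y+\beta(y-1)^+,
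\]
where $U_t(x)=W_t$ if $A_t=0$. Because $(W_t-1)^+\le A_t^2$, the variable $U_t(x)$ is continuous in $(A_t,\varepsilon_t)$. It is also strictly increasing in $\varepsilon_t$, and Assumptions 1--4 follow. We have $Y_t=W_t$ at both dates, so the law of the data does not depend on $\beta$. Yet $\Delta^{ATT}(x,2x)=\beta x^4/2$.

\section{Estimation of Average and Quantile Effects}

\subsection{The Estimators}

From now on $T=2$, $x$ is fixed, and $x^*=x_1^*$.

\begin{assumption}
(sampling) The samples $(Y_{it},X_{it})_{i\le n}$, $t=1,2$, are independent of each other, and each consists of i.i.d.\ copies of $(Y_t,X_t)$.
\end{assumption}

Let $\wh F_{X_t}$ be the empirical cdf of the treatment, $\wh q_1=\wh F_{X_1}^{-1}\circ\wh F_{X_2}$ and $\Psi_n=\wh F_{X_2}-\wh F_{X_1}$. Given $0<\underline p<\overline p<1$, let $\wh x^*$ be the smallest minimizer of $|\Psi_n|$ on $[\wh F_{X_1}^{-1}(\underline p),\wh F_{X_1}^{-1}(\overline p)]$. The estimators involve four groups, each defined by a date $t_j$ and a treatment value $a_j$ estimated by $\wh a_j$:
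\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
t_j&1&1&2&2\\
a_j&q_1(x)&x^*&x^*&x\\
\wh a_j&\wh q_1(x)&\wh x^*&\wh x^*&x
\end{array}
\]
Let $F_j=F_{Y_{t_j}|X_{t_j}}(\cdot|a_j)$. For a kernel $K$ and a bandwidth $h=h_n$, its estimator is
\[
\wh F_j(y)=\frac{\sum_i\ind\{Y_{it_j}\le y\}K\big((\wh a_j-X_{it_j})/h\big)}{\sum_iK\big((\wh a_j-X_{it_j})/h\big)}.
\]
With $\wh g_1=\wh F_2^{-1}\circ\wh F_3$, the estimators of DHS are\footnote{We correct two misprints in their display. The first kernel in the average effect must be centered at $\wh q_1(x)$, as it is in their proof. The quantile effect must use $\wh g_1^{-1}(Y_1)$ in place of $\wh g_1(Y_1)$, as in their identification formula. Since $\wh F_1$ has finite support, $\wh g_1^{-1}(\wh F_1^{-1}(p))$ is the $p$-quantile of the weighted sample $\wh g_1^{-1}(Y_{i1})$.}
\[
\wh\Delta^{ATT}=\int\wh g_1^{-1}\,d\wh F_1-\int y\,d\wh F_4(y),\qquad
\wh\Delta^{QTT}(p)=\wh g_1^{-1}\big(\wh F_1^{-1}(p)\big)-\wh F_4^{-1}(p).
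\]
Inverses are taken in the outcome support $\Y=[\underline y,\overline y]$, that is, $G^{-1}(u)=\inf\{y\in\Y:G(y)\ge u\}$ with $\inf\emptyset=\overline y$. Then $\wh g_1^{-1}(\underline y)=\underline y$, and $\wh g_1^{-1}(y)=\inf\{y'\in\Y:\wh F_3(y')>\wh F_2(y-)\}$ for $y>\underline y$. If $J$ is the largest jump of the four step functions $\wh F_j$, it follows that
\begin{equation}\label{eq:inv}
\big|\wh F_j(\wh F_j^{-1}(p))-p\big|\le J,\qquad \big|\wh F_3(\wh g_1^{-1}(y))-\wh F_2(y)\big|\le 2J
\end{equation}
for all $p\in(0,1)$ and $y\in\Y$. The proof uses nothing else about $\wh g_1^{-1}$, so it also covers the variant $\wh F_3^{-1}\circ\wh F_2$.

\subsection{Asymptotic Normality}

\begin{assumption}
(treatments) (i) The crossing point $x^*$ in Assumption 3 is unique, and $\underline p<F_{X_1}(x^*)<\overline p$. (ii) Each $X_t$ has a continuous density $f_{X_t}$, positive on the interior of $\X$, and $f_{X_1}(x^*)\ne f_{X_2}(x^*)$.
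\end{assumption}

\begin{assumption}
(smoothness) For $t=1,2$: (i) $\Supp(X_t,Y_t)=\X\times\Y$, with $\Y=[\underline y,\overline y]$ compact and nondegenerate. (ii) $F_{Y_t|X_t}(y|z)$ is continuously differentiable in $(y,z)\in\Y\times\X$, and $\inf_{y\in\Y}f_{Y_t|X_t}(y|z)>0$ for each $z$. (iii) $f_{X_t}(z)$ and $F_{Y_t|X_t}(y|z)$ are twice differentiable in $z$, and they and these derivatives are uniformly bounded.
\end{assumption}

\begin{assumption}
(smoothing) (i) $nh^2\to\infty$ and $nh^5\to0$. (ii) $K$ is a Lipschitz probability density with compact support and mean zero.
\end{assumption}

Assumptions 5--7 are those of DHS. Assumption 8 is weaker than theirs, which requires $nh^3/|\log h|\to\infty$ and a differentiable kernel whose derivative has bounded variation. They also require $F_{X_1}'(q_1(x))>0$. A cdf cannot have a positive derivative where it equals 0 or 1, so this places $x$ in the interior of $\X$, which is all we need.

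\medskip
To treat both effects together, let $\mu$ be a probability measure on $(0,1)$ and put
\[
\theta_\mu=\int\Delta^{QTT}(p,x,q_1(x))\,\mu(dp),\qquad \wh\theta_\mu=\int\wh\Delta^{QTT}(p)\,\mu(dp).
\]
A point mass gives a quantile effect and its estimator. Lebesgue measure gives $\Delta^{ATT}(x,q_1(x))$ and $\wh\Delta^{ATT}$, because $\int\phi\,dF=\int_0^1\phi(F^{-1}(p))\,dp$ for any cdf $F$. Let $f_j$ be the density of $F_j$, and define the following functions of $p$:
\begin{gather*}
y_1=y_2=F_1^{-1}(p),\qquad y_3=F_3^{-1}(F_2(y_2)),\qquad y_4=F_4^{-1}(p),\\
c_1=-\frac{f_2(y_2)}{f_1(y_1)f_3(y_3)},\qquad c_2=-c_3=\frac1{f_3(y_3)},\qquad c_4=\frac1{f_4(y_4)}.
\end{gather*}
Finally, let $\psi_j(y)=\int c_j(p)\ind\{y\le y_j(p)\}\,\mu(dp)$. By Assumption 7, $c_j$ and $\psi_j$ are bounded.

\begin{theorem}\label{thm:an}
Let Assumptions 1--8 hold and let $x$ be interior to $\X$. For every $\mu$,
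\[
\sqrt{nh}\,\big(\wh\theta_\mu-\theta_\mu\big)\overset{d}{\longrightarrow}\mathcal N(0,\sigma_\mu^2),
\]
where $\sigma_\mu^2=0$ if $x=x^*$, and otherwise
\[
\sigma_\mu^2=\int K(u)^2du\ \sum_{j=1}^4\frac{\Var\big(\psi_j(Y_{t_j})\mid X_{t_j}=a_j\big)}{f_{X_{t_j}}(a_j)}.
\]
In particular, $\wh\Delta^{ATT}$ and each $\wh\Delta^{QTT}(p)$, $p\in(0,1)$, are asymptotically normal around the true effects at the rate $\sqrt{nh}$.
\end{theorem}

\subsection{Relationship to the Original Proof}

The two proofs differ at three places. To show that estimating $a_j$ has no effect, DHS bound derivatives of kernel estimators uniformly, using Silverman (1978) and Einmahl and Mason (2000). We compare two sets of weights and compute a conditional variance. Since no derivative is estimated, the condition $nh^3/|\log h|\to\infty$ disappears.

\medskip
To control $\wh F_j-F_j$ at random arguments, DHS establish a functional central limit theorem, using Stute (1986) and Einmahl and Mason (1997). We use one fourth moment on one grid. This gives less than tightness, and does not even give the rate $\sqrt{nh}$ in the supremum norm. It suffices because the remainder at each $p$ is bounded in terms of the errors at the four nonrandom points $y_j(p)$, and these can be integrated by Fubini's theorem.

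\medskip
To pass from cdfs to treatment effects, DHS use the Hadamard differentiability of the quantile map and of a triple composition, the latter taken from de Chaisemartin and D'Haultf\oe uille (2018). We solve a triangular system of three scalar equations.

\section{Conclusion}

The asymptotic normality of the DHS estimators follows from second and fourth moments computed conditionally on the treatments. The argument covers average and quantile effects together and gives their variances. Like the original theorem, it requires a bounded outcome whose conditional density is bounded away from zero. The results of Chhor et al.\ (2026) suggest that unbounded outcomes would call for additional tail conditions.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Athey, S. and G. W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

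Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics} 37, 577--580.

Bhattacharya, P. K. and A. K. Gangopadhyay (1990). Kernel and nearest-neighbor estimation of a conditional quantile. \emph{Annals of Statistics} 18, 1400--1415.

Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.

Chhor, J., X. D'Haultf\oe uille, J. L'Hour and M. Mugnier (2026). Asymptotic properties of empirical quantile-based estimators. arXiv:2607.00219.

de Chaisemartin, C. and X. D'Haultf\oe uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85, 999--1028.

D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. \emph{Journal of Econometrics} 234, 664--690. arXiv:2104.14458.

Dvoretzky, A., J. Kiefer and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics} 27, 642--669.

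Einmahl, U. and D. M. Mason (1997). Gaussian approximation of local empirical processes indexed by functions. \emph{Probability Theory and Related Fields} 107, 283--311.

Einmahl, U. and D. M. Mason (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{Journal of Theoretical Probability} 13, 1--37.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.

Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. \emph{Annals of Statistics} 6, 177--184.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

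Stute, W. (1986). On almost sure convergence of conditional empirical distribution functions. \emph{Annals of Probability} 14, 891--901.

\endgroup

\appendix
\bigskip
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Theorem \ref{thm:an}}

We use two textbook results. The first is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956): the empirical cdf $\wh F$ of $n$ i.i.d.\ draws from $F$ satisfies $P(\sqrt n\|\wh F-F\|_\infty>s)\le Ce^{-2s^2}$ for all $s>0$. The second is Lindeberg's theorem in its bounded form: if $\zeta_{n1},\dots,\zeta_{nn}$ are i.i.d., centered and bounded by constants tending to zero, and $n\Var(\zeta_{n1})\to\sigma^2$, then $\sum_i\zeta_{ni}\overset{d}{\to}\mathcal N(0,\sigma^2)$.

\medskip
Write $N=nh$ and $r=N^{-1/2}$. By Assumption 8, $r\to0$, $h^2=o(r)$ and $n^{-1/2}=o(r)$. The letter $C$ denotes a generic constant, and ``w.p.a.1'' means with probability approaching one. All four points $a_j$ are interior to $\X$, since their ranks lie in $(0,1)$.

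\begin{lemma}[Evaluation points]\label{lem:points}
$\wh a_j-a_j=O_P(n^{-1/2})$ for each $j$.
\end{lemma}

\begin{proof}
Let $\kappa=\sum_t\|\wh F_{X_t}-F_{X_t}\|_\infty=O_P(n^{-1/2})$. Almost surely there are no ties, so
\[
\big|F_{X_1}(\wh F_{X_1}^{-1}(u))-u\big|\le\kappa+1/n\qquad\text{for all }u\in(0,1).
\]
The choice $u=\wh F_{X_2}(x)$ gives the claim for $\wh q_1(x)$, as $F_{X_1}^{-1}$ is Lipschitz near $F_{X_2}(x)$. The choices $u=\underline p,\overline p$ show that, w.p.a.1, the interval defining $\wh x^*$ contains $x^*$ and lies in a fixed compact interval interior to $\X$. On the latter, $\Psi=F_{X_2}-F_{X_1}$ vanishes only at $x^*$, and $\Psi'(x^*)\neq0$, so $|\Psi(z)|\ge c|z-x^*|$ for some $c>0$. Hence
\[
c|\wh x^*-x^*|\le|\Psi_n(\wh x^*)|+\kappa\le|\Psi_n(x^*)|+\kappa\le2\kappa.\qedhere
\]
\end{proof}

The next lemma concerns the error $e_j=\wh F_j-F_j$ and its linear approximation
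\[
L_j(y)=\sum_{i=1}^n\frac{K\big((a_j-X_{it_j})/h\big)}{Nf_{X_{t_j}}(a_j)}\Big[\ind\{Y_{it_j}\le y\}-F_{Y_{t_j}|X_{t_j}}(y|X_{it_j})\Big].
\]

\begin{lemma}[Error of a kernel cdf]\label{lem:cdf}
For each $j$:

(i) for any fixed probability measure $\nu$ on $\Y$, $\int|e_j|\,d\nu=O_P(r)$ and $\int|e_j-L_j|\,d\nu=o_P(r)$;

(ii) there is a random variable $\eta=o_P(1)$ such that
\[
|e_j(y)-e_j(y')|\le\eta\,\big(|y-y'|+r\big)\qquad\text{for all }y,y'\in\Y.
\]
\end{lemma}

\begin{proof}
We drop the indices $j$ and $t_j$, and begin with the weights. Put
\[
k_i=K\Big(\frac{a-X_i}h\Big),\quad \wh k_i=K\Big(\frac{\wh a-X_i}h\Big),\quad v_i=\frac{k_i}{Nf_X(a)},\quad w_i=\frac{\wh k_i}{\sum_{i'}\wh k_{i'}}.
\]
By Lemma \ref{lem:points}, $\max_i|\wh k_i-k_i|\le C|\wh a-a|/h=O_P(n^{-1/2}/h)=o_P(1)$. Moreover, w.p.a.1, $k_i$ and $\wh k_i$ vanish except at the $O_P(N)$ indices with $|X_i-a|\le Ch$.

The sums $N^{-1}\sum_ik_i$ and $N^{-1}\sum_ik_i(X_i-a)$ have variances $O(r^2)$ and $O(h^2r^2)$, and means
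\[
\int K(u)f_X(a-hu)\,du\to f_X(a)>0,\qquad -h\int uK(u)f_X(a-hu)\,du=O(h^2).
\]
Replacing $k_i$ by $\wh k_i$ changes the first sum by $o_P(1)$ and the second by $O_P(n^{-1/2})$. It follows that $\max_i|w_i-v_i|=o_P(1/N)$ and
\begin{equation}\label{eq:w}
\max_iw_i=O_P(1/N),\qquad\sum_i(w_i-v_i)^2=o_P(r^2),\qquad\sum_iw_i(X_i-a)=o_P(r).
\end{equation}
Let $\overline F=\sum_iw_iF_{Y|X}(\cdot|X_i)$. By Taylor's formula and Assumption 7(iii),
\[
\|\overline F-F\|_\infty\le C\Big|\sum_iw_i(X_i-a)\Big|+Ch^2=o_P(r).
\]
It therefore suffices to prove both claims with $e$ replaced by
\[
Z(y)=\wh F(y)-\overline F(y)=\sum_iw_i\big[\ind\{Y_i\le y\}-F_{Y|X}(y|X_i)\big].
\]
Let $E_X$ denote expectation given the treatments in both samples. These determine the weights and the events holding w.p.a.1 above. Given them, the terms in brackets are independent and centered.

\medskip
(i) For every $y$,
\[
E_XZ(y)^2\le\sum_iw_i^2\le\max_iw_i,\qquad E_X[Z(y)-L(y)]^2\le\sum_i(w_i-v_i)^2.
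\]
Integrate over $\nu$, and apply \eqref{eq:w} and the conditional Markov inequality.

\medskip
(ii) Cut $\Y$ into $M=\lceil N^{3/5}\rceil$ cells of equal length $\delta$, so that $\delta=o(r)$. Let $D_\ell$ be the increment of $Z$ over cell $\ell$, and let $\rho=\max_\ell|D_\ell|/\delta$ be the largest error of the resulting histogram. The density $f_{Y|X}$ is continuous, hence bounded for treatments near $a$. Thus $D_\ell$ is a weighted sum of independent centered Bernoulli variables with parameters at most $C\delta$, and expanding its fourth power gives
\[
E_X\rho^4\le\sum_\ell\frac{E_XD_\ell^4}{\delta^4}\le\frac M{\delta^4}\Big[C\delta\sum_iw_i^4+3\Big(C\delta\sum_iw_i^2\Big)^2\Big]=O_P\Big(\frac{M^4}{N^3}+\frac{M^3}{N^2}\Big)=o_P(1).
\]
So $\rho=o_P(1)$. Over one cell, the nondecreasing functions $\overline F$ and $\wh F$ increase by at most $C\delta$ and $(C+\rho)\delta$. Their difference $Z$ therefore oscillates by at most $(C+\rho)\delta$ within a cell. Any interval consists of whole cells and at most two partial ones, whence
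\[
|Z(y)-Z(y')|\le\rho|y-y'|+2(C+\rho)\delta.
\]
Since $\delta=o(r)$, this proves (ii).
\end{proof}

\begin{proof}[Proof of the theorem]
All remainders below are uniform in $p\in(0,1)$. Assumption 7 implies Assumption S, with $S_1=(\underline y,\overline y]$, so Theorem \ref{thm:id} gives $\Delta^{QTT}(p,x,q_1(x))=y_3-y_4$. Likewise $\wh\Delta^{QTT}(p)=\wh y_3-\wh y_4$, where
\[
\wh y_1=\wh y_2=\wh F_1^{-1}(p),\qquad\wh y_3=\wh g_1^{-1}(\wh y_2),\qquad\wh y_4=\wh F_4^{-1}(p).
\]
The points $y_j$ solve
\begin{equation}\label{eq:sys}
F_1(y_1)=p,\qquad F_3(y_3)=F_2(y_2),\qquad F_4(y_4)=p.
\end{equation}
Letting $y'\uparrow y$ in Lemma \ref{lem:cdf}(ii) shows that $J=o_P(r)$. By \eqref{eq:inv}, the $\wh F_j$ and $\wh y_j$ then satisfy the same three equations up to $o_P(r)$. Taking $y'=\overline y$, where $e_j$ vanishes, shows that $\|e_j\|_\infty=o_P(1)$. As $F_j$ and $F_j^{-1}$ are Lipschitz, we obtain $d_j:=\wh y_j-y_j=o_P(1)$ for each $j$. The mean value theorem, the uniform continuity of $f_j$ and Lemma \ref{lem:cdf}(ii) now yield
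\begin{align*}
\wh F_j(\wh y_j)-F_j(y_j)&=e_j(y_j)+\big[F_j(\wh y_j)-F_j(y_j)\big]+\big[e_j(\wh y_j)-e_j(y_j)\big]\\
&=e_j(y_j)+\big(f_j(y_j)+o_P(1)\big)d_j+o_P(r).
\end{align*}
Subtract \eqref{eq:sys} from its sample version and insert this expansion. The densities are bounded above and away from zero, so we can solve the first equation for $d_1=d_2$, the second for $d_3$ and the third for $d_4$. The result is
\[
d_3-d_4=\sum_{j=1}^4\big(c_j+o_P(1)\big)e_j(y_j)+o_P(r).
\]
Integrate over $\mu$ and apply Lemma \ref{lem:cdf}(i), with $\nu$ the image of $\mu$ under $y_j$. This gives
\[
\sqrt N\big(\wh\theta_\mu-\theta_\mu\big)=\sqrt N\sum_{j=1}^4\int c_jL_j(y_j)\,d\mu+o_P(1)=\sum_{i=1}^n\zeta_{ni}+o_P(1),
\]
where
\[
\zeta_{ni}=r\sum_{j=1}^4\frac{K\big((a_j-X_{it_j})/h\big)}{f_{X_{t_j}}(a_j)}\Big(\psi_j(Y_{it_j})-E\big[\psi_j(Y_{it_j})\mid X_{it_j}\big]\Big).
\]
For each $n$, these variables are i.i.d., centered and bounded by $Cr$.

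If $x=x^*$, then $a_1=a_2$, $a_3=a_4$, $\psi_1=-\psi_2$ and $\psi_3=-\psi_4$, so $\zeta_{ni}=0$. Otherwise $a_1\ne a_2$ and $a_3\ne a_4$. For large $n$, any two of the four terms then come from different samples or from disjoint kernel windows, so they are uncorrelated. The map $z\mapsto\Var(\psi_j(Y_{t_j})\mid X_{t_j}=z)$ is continuous, because $\psi_j$ is bounded and the conditional density is continuous. The change of variables $z=a_j-hu$ thus gives $n\Var(\zeta_{n1})\to\sigma_\mu^2$, and Lindeberg's theorem completes the proof.
\end{proof}

\end{document}
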